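\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\mF}{m^{(\infty)}}

\begin{document}

\title{What Federated Averaging Does to a Diffusion Model:\\ A Sharp Logarithmic Bound on the Cost of Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion models trained by federated averaging (\textsc{FedAvg}) produce worse samples when client data are non-IID, and synthetic data on the server is known empirically to repair the damage. Existing convergence analyses do not say which distribution the trained model generates. We answer this question for fully expressive denoisers trained in function space. For arbitrary bounded client distributions in any dimension, \textsc{FedAvg} with $K$ local steps converges to a sampler whose output $Q$ satisfies
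\[
\KL(P\|Q)\le 8\ln(4K+5)\,I(C;X),
\]
where $P$ is the pooled distribution and $I(C;X)$ is the mutual information between a sample and its owner. The bound is attained up to a constant, so the worst case for $N$ clients is $\Theta(\log K\log N)$. We also show that \textsc{FedAvg} only reweights the data: $P$ and $Q$ are mutually absolutely continuous. The reweighting obeys a universal law. Of two clients with disjoint supports, the one holding a fraction $\alpha<1/2$ of the data receives, at full step size, a fraction $\Theta(K^{-(1-2\alpha)})$ of the samples, whatever the two distributions are. For separated classes, one server-side correction at high noise levels removes this bias, using synthetic data that is accurate only in Wasserstein distance. For linear denoisers with shared parameters, the factor $\log K$ in the training loss becomes $K$, and this is also tight.
\end{abstract}

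\section{Introduction}
\label{Sec:1}

Diffusion models \cite{ho} are increasingly trained on data that cannot be pooled. Federated learning (FL) \cite{mcmahan} lets the owners train jointly, but their data are usually non-IID. Peng, Wang, Chen, Rao and Shen \cite{peng} observed that this lowers the quality of generated samples. Their method, \textsc{FedDDPM}, corrects the aggregated model on synthetic data drawn from locally trained diffusion models. In their experiments, one correction at the end of training (\textsc{FedDDPM+}) recovers most of the gain. The corrected model also beats both \textsc{FedAvg} alone and training on the synthetic data alone.

The theory in \cite{peng} bounds gradient norms. It assumes bounded gradient dissimilarity, and it assumes that the synthetic data give unbiased gradients of the global loss. Three questions therefore remain. How far is the \emph{generated distribution} from the data? Does heterogeneity create spurious samples, or does it distort the frequencies of real ones? And how can synthetic data that is worse than the federated model improve that model?

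In this paper, we answer these questions in the regime where the denoiser is an arbitrary function and gradient steps act on its values. This is the nonparametric regime in which generative objectives are commonly analyzed \cite{gan}. It isolates the effect of local updates from the effect of the architecture. Our starting point is that \textsc{FedAvg} converges to a weighted average of the clients' denoisers, with weights that are a flattened version of the Bayes posterior over clients. That posterior is a martingale along the sampling path. We construct a potential function of the posterior that pays for all of the error caused by the flattening.

Our contributions are the following.
\begin{enumerate}
\item We prove that the KL error of \textsc{FedAvg} is at most $8\ln(4K+5)\,I(C;X)$ (Theorem~\ref{thm:main}). There is no similarity assumption, and the dimension, smoothness and diameter of the data do not appear. We also prove that every generated sample lies in the support of the data (Theorem~\ref{thm:support}).
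\item We give an exact formula, independent of the data, for the share of samples that a minority client receives (Theorem~\ref{thm:two}). It yields a matching lower bound on the KL error of the generated distribution (Theorem~\ref{thm:lower}).
\item We prove that a one-shot correction restricted to high noise levels can have vanishing error when \textsc{FedAvg} alone and the synthetic data alone both fail (Theorem~\ref{thm:plus}).
\item We determine what changes when parameters are shared across inputs. For linear models the excess loss is still controlled by $I(C;X)$, but the sharp factor is $K$ (Theorem~\ref{thm:linear}). The logarithm therefore cannot be derived from the theory of general quadratic losses.
\end{enumerate}

Section~\ref{Sec:2} reviews related work, and Section~\ref{Sec:3} describes the model and the algorithm. Section~\ref{Sec:4} proves the upper bounds, Section~\ref{Sec:5} analyzes the correction, and Section~\ref{Sec:6} proves the lower bounds. Section~\ref{Sec:7} concludes.

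\section{Related work}
\label{Sec:2}

\subsection{Diffusion Models}
We use three standard tools: the stochastic localization form of the sampler \cite{montanari}, the Girsanov bound on sampling error \cite{song,chen}, and the identity between denoising error and mutual information \cite{guo,kong}. The score of a mixture is the posterior-weighted average of the component scores. This fact underlies the ensembles of \cite{golatkar,mcallister}, and plain averaging of scores is studied in \cite{razaf}. The choice of a class at high noise levels is described in \cite{biroli}, and the recovery of mixture weights from scores in \cite{dennehy}. These works do not consider the weights produced by local training.

\subsection{Federated Learning}
With a fixed step size, \textsc{FedAvg} and \textsc{FedProx} \cite{fedprox} have biased fixed points \cite{pathak}, which control variates can remove \cite{scaffold}. The closest analysis to ours is that of Charles and Kone\v{c}n\'y \cite{charles}, who showed that on quadratic problems local updates minimize a surrogate loss. Our fixed point formula is an instance of theirs. Kernel regression is treated in \cite{su}, and recent work refines the bias and the rates \cite{tang,mwang,patel26}. These results concern parameter error, regression error or loss, under conditions on curvature or dissimilarity. The authors of \cite{jwang} ask why \textsc{FedAvg} often tolerates more heterogeneity than such bounds predict. Theorem~\ref{thm:main} gives one answer for diffusion models.

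\subsection{Integrating FL with Generative Models}
The error of a mixture of locally trained generators is bounded by the average local error in \cite{factory}. Oracle inequalities for personalized federated diffusion appear in \cite{pfd}, with the optimization error as a separate term. The idea of using different data sources at different noise levels is due to earlier work on private personalization \cite{patel25} and on low-quality data \cite{daras}, and we borrow it in Section~\ref{Sec:5}. To our knowledge, no earlier work determines the effect of local updates on the generated distribution.

\section{\textsc{FedAvg} for Expressive Diffusion Models}
\label{Sec:3}

\subsection{Preliminaries}

\subsubsection{Diffusion Models}
Let $X\sim P$ be bounded in $\mathbb R^d$, and let $W$ be an independent Brownian motion.

\noindent\textbf{Forward process.} We index the noise by the signal-to-noise ratio $u\ge0$ and set $Y_u=uX+W_u$. After rescaling, $Y_u$ is the DDPM latent with $\bar\alpha=u/(1+u)$. Let $p(y,u)$ be its density, and let $m(y,u)=\E[X\mid Y_u=y]$ be the optimal denoiser. Then $dY_u=m(Y_u,u)\,du+dB_u$ for a Brownian motion $B$, and $Y_u/u\to X$ \cite{montanari}. We call this path law $\mathbb P$, and $\E$ refers to it unless stated otherwise.

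\noindent\textbf{Reverse process.} A bounded measurable denoiser $\hat m$ defines the sampler
\begin{equation}
dY_u=\hat m(Y_u,u)\,du+dW_u,\qquad Y_0=0 .
\end{equation}
Its path law $\mathbb Q$ is unique and strong Markov \cite{sv}. For $U\in(0,\infty]$, let $P_U$ and $Q_U$ be the laws of $Y_U/U$ under $\mathbb P$ and $\mathbb Q$. For $U=\infty$ we take the limit, with a dummy value if it does not exist. Thus $P_\infty=P$, and we write $Q=Q_\infty$.

\noindent\textbf{Training.} The excess denoising loss with the likelihood weighting is
\begin{equation}
\cE_U(\hat m)=\frac12\int_0^U\E\|\hat m(Y_u,u)-m(Y_u,u)\|^2\,du .
\end{equation}
By Girsanov's theorem, $\cE_U(\hat m)$ equals $\KL(\mathbb P\|\mathbb Q)$ for the paths on $[0,U]$. The reverse divergence is the same integral with the expectation taken under $\mathbb Q$. Data processing gives
\begin{equation}
\label{eq:girsanov}
\KL(P_U\|Q_U)\le\cE_U(\hat m).
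\end{equation}

\subsubsection{Federated Learning}
There are $N\ge2$ clients. Client $i$ has distribution $P_i$ and weight $\pi_i>0$, and $P=\sum_i\pi_iP_i$. Let $C\sim\pi$ be the owner of $X$. Define $p_i$ and $m_i$ from $P_i$ as above, and put
\begin{equation}
\rho_i=p_i/p,\qquad \rho_{\max}=\max_i\rho_i,\qquad \delta_i=m_i-m .
\end{equation}
The posterior probability of client $i$ is $\pi_i\rho_i$. Hence $\sum_i\pi_i\rho_i=1$ and $\sum_i\pi_i\rho_i\delta_i=0$.

The function $\Lambda_i(y,u)=\int e^{y\cdot x-u\|x\|^2/2}P_i(dx)$ satisfies $(\partial_u+\frac12\Delta_y)\Lambda_i=0$ and $\nabla\ln\Lambda_i=m_i$. Moreover $\rho_i=\Lambda_i/\sum_j\pi_j\Lambda_j$. Under either path law, It\^o's formula gives
\begin{equation}
\label{eq:loglik}
d\ln\Lambda_i=m_i\cdot dY_u-\tfrac12\|m_i\|^2du .
\end{equation}
Under $\mathbb P$ it follows that
\begin{equation}
\label{eq:filter}
d\rho_i=\rho_i\,\delta_i\cdot dB_u,\qquad \rho_i=1\text{ at }u=0 .
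\end{equation}
Applying It\^o's formula to $\rho_i\ln\rho_i$ gives the known identity
\begin{equation}
\label{eq:info}
I_U:=I(C;Y_U)=\E\sum_i\pi_i\rho_i\ln\rho_i\Big|_{u=U}=\frac12\int_0^U\E\sum_i\pi_i\rho_i\|\delta_i\|^2\,du .
\end{equation}
As $U\to\infty$, $I_U$ increases to $I_\infty=I(C;X)\le\ln N$.

\subsection{Algorithm Description}
Up to a constant, the loss of client $i$ is $\frac12\iint\|\hat m-m_i\|^2p_i\,dy\,du$. Its gradient with respect to the value $\hat m(y,u)$ is $p_i(\hat m-m_i)$. A local step with step size $\lambda(y,u)$ is therefore
\begin{equation}
\label{eq:step}
\hat m\leftarrow\hat m-\eta\rho_i(\hat m-m_i),\qquad \eta=\lambda p .
\end{equation}
We allow $\eta$ to depend on $(y,u)$ arbitrarily. This covers gradient descent in $L^2(dy\,du)$, where $\lambda$ is constant, and in $L^2(p)$, where $\eta$ is constant. It also covers any weighting of the noise levels, and the noise, score and data parametrizations. A lookup table with one free vector per cell of a partition follows the same rule, with cell averages in place of $p_i$ and $m_i$.

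\begin{algorithm}[ht]
\caption{\textsc{FedAvg} in function space.}
\label{alg:1}
\KwIn{Bounded initial denoiser $m^{(0)}$, step size $\eta$, number of local steps $K$}
\For{each round $r=0,1,\dots$}{
Each client $i$ applies (\ref{eq:step}) $K$ times to $m^{(r)}$ and uploads the result\;
The server averages the uploads with weights $\pi_i$ to form $m^{(r+1)}$\;
}
\end{algorithm}

Put $g_i=1-(1-\eta\rho_i)^K$ and $G=\sum_i\pi_ig_i$. One round of Algorithm~\ref{alg:1} maps $\hat m$ to $\hat m-\sum_i\pi_ig_i(\hat m-m_i)$. Consequently
\begin{equation}
\label{eq:fixed}
m^{(r)}-\mF=(1-G)^r\big(m^{(0)}-\mF\big),\qquad \mF=\frac1G\sum_i\pi_ig_i\,m_i .
\end{equation}
The optimal denoiser weights client $i$ by $\pi_i\rho_i$, whereas $\mF$ uses $\pi_ig_i/G$. The two agree for $K=1$. For large $K$, a client that is $K$ times less likely than the most likely one can still receive nearly its full prior weight. We write
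\begin{equation}
b=\mF-m=\frac1G\sum_i\pi_ig_i\delta_i
\end{equation}
for the bias. From now on, $\mathbb Q$ and $Q$ refer to the sampler driven by $\mF$.

\section{Convergence Analysis of \textsc{FedAvg}}
\label{Sec:4}

We make two assumptions throughout. Neither restricts how the clients differ.

\begin{assumption}[Bounded data]
\label{as:1}
Each $P_i$ has bounded support.
\end{assumption}

\begin{assumption}[Stable local steps]
\label{as:2}
The step size $\eta$ is measurable and $0<\eta\rho_{\max}\le1$.
\end{assumption}

Assumption~\ref{as:1} only justifies the stochastic calculus, and the radius enters no bound. The $P_i$ may be population distributions or finite training sets. Assumption~\ref{as:2} says that no local step overshoots. It implies $\eta\rho_i\le g_i\le K\eta\rho_i$ and $\eta\le G\le1$. In particular, $m^{(r)}\to\mF$ pointwise.

\begin{thm}
\label{thm:main}
For every $K\ge1$ and $U\in(0,\infty]$,
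\begin{equation}
\label{eq:main}
\KL(P_U\|Q_U)\le\cE_U(\mF)\le 8\ln(4K+5)\,I_U\le 8\ln(4K+5)\,I(C;X).
\end{equation}
Let $m^{(r)}_{\rm cen}$ be the result of $r$ centralized gradient steps from $m^{(0)}$ with the same step size. Then for every $r$,
\begin{equation}
\label{eq:rounds}
\cE_U(m^{(r)})^{1/2}\le\cE_U(m^{(r)}_{\rm cen})^{1/2}+\big(8\ln(4K+5)\,I_U\big)^{1/2}.
\end{equation}
\end{thm}

The proof tracks, for every threshold $\theta>0$, a soft count of the clients whose likelihood ratio exceeds $\theta$. Let $M=4K+4$ and define
\begin{equation}
\psi_i^\theta=\frac{\rho_i}{\rho_i+\theta},\qquad Z_\theta=\sum_i\pi_i\psi_i^\theta,\qquad \tilde Z_\theta=Z_\theta+\frac1{M\theta},\qquad \beta_\theta=\sum_i\pi_i\psi_i^\theta(1-\psi_i^\theta)\,\delta_i .
\end{equation}
The drift of $-\ln\tilde Z_\theta$ and its total over all thresholds are
\begin{equation}
\label{eq:D}
D_\theta=\frac{\sum_i\pi_i(\psi_i^\theta)^2(1-\psi_i^\theta)\|\delta_i\|^2}{\tilde Z_\theta}+\frac{\|\beta_\theta\|^2}{2\tilde Z_\theta^2},\qquad D=\int_0^\infty D_\theta\,\frac{d\theta}\theta .
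\end{equation}
We use two lemmas, proved in the Appendix. The first bounds the total drift along the path. The second shows that the drift dominates the bias at every point.

\begin{lem}
\label{lem:1}
For every $U$, we have $\E\int_0^UD\,du\le\ln(1+M)\,I_U$. Moreover, for every $(y,u_0)$,
\[
\E\Big[\int_{u_0}^\infty D\,du\;\Big|\;Y_{u_0}=y\Big]\le\ln(1+M)\ln(1/\pi_{\min}),\qquad \pi_{\min}=\min_i\pi_i .
\]
\end{lem}

\begin{lem}
\label{lem:2}
Fix $(y,u)$. Let $\theta_*\ge\rho_{\max}/K$ and $v_i=\rho_i/\theta_*$. If
\begin{equation}
\label{eq:envelope}
\frac{v_i}{1+v_i}\le g_i\le\min(1,v_i)\quad\text{for all }i,
\end{equation}
then $\big\|\sum_i\pi_ig_i\delta_i\big\|^2\le 15\,D\,\big(\sum_i\pi_ig_i\big)^2$.
\end{lem}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
At each $(y,u)$ take $\theta_*=1/(K\eta)$. Assumption~\ref{as:2} gives $\theta_*\ge\rho_{\max}/K$. For $x\in[0,1]$ we have $1-Kx\le(1-x)^K\le1/(1+Kx)$, so the weights of \textsc{FedAvg} satisfy (\ref{eq:envelope}). By Lemmas~\ref{lem:2} and~\ref{lem:1},
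\[
\cE_U(\mF)=\frac12\,\E\int_0^U\|b\|^2du\le\frac{15}2\ln(4K+5)\,I_U .
\]
Together with (\ref{eq:girsanov}), this proves (\ref{eq:main}). Next, (\ref{eq:fixed}) gives
\[
m^{(r)}-m=(1-G)^r(m^{(0)}-m)+\big(1-(1-G)^r\big)b,
\]
while $m^{(r)}_{\rm cen}-m=(1-\eta)^r(m^{(0)}-m)$. Since $\eta\le G\le1$, the triangle inequality gives (\ref{eq:rounds}). \hfill$\square$

\textbf{Remark 1:} A direct argument gives a factor linear in $K$. Let $w_i=\pi_i\rho_i$ and $a_i=\pi_ig_i/G\le Kw_i$. Then $b=\sum_i(a_i-w_i)\delta_i$, and the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:linear}
\|b\|^2\le\Big(\sum_i\frac{a_i^2}{w_i}-1\Big)\sum_iw_i\|\delta_i\|^2\le(K-1)\sum_i\pi_i\rho_i\|\delta_i\|^2 .
\end{equation}
A factor of order $K$ can occur at individual points. Theorem~\ref{thm:main} shows that the sampling path cannot spend much time at such points.

\textbf{Remark 2:} The proof of (\ref{eq:main}) uses only (\ref{eq:envelope}). It therefore also covers local gradient flow, where $g_i=1-e^{-v_i}$, and \textsc{FedProx} with a proximal term on the outputs, where $g_i=v_i/(1+v_i)$. In both cases $K\ge1$ is any upper bound on the $v_i$.

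\textbf{Remark 3:} Suppose that the clients differ only in their proportions of $J$ classes, as in the population version of the shard and Dirichlet partitions of \cite{peng}. Then $I(C;X)\le\ln J$. The bound is thus independent of the number of clients as well as of the image size.

Theorem~\ref{thm:main} says that no part of the data is lost. The next theorem says that nothing is invented. This is not automatic, because an average of denoisers can point between the clients' supports. For example, if $K=\infty$ and $P_i$ is a point mass at $x_i$, then the sampler always outputs $\sum_i\pi_ix_i$.

\begin{thm}
\label{thm:support}
Let $\kappa=8\ln(4K+5)\ln(1/\pi_{\min})$. Then $\KL(\mathbb Q\|\mathbb P)\le10\kappa e^{2\kappa}$. Hence $\mathbb P$ and $\mathbb Q$ are mutually absolutely continuous, and so are $P$ and $Q$.
\end{thm}

\noindent\textbf{Proof:}
Start both processes at an arbitrary $(y,u_0)$, and let $\Gamma=\int_{u_0}^\infty\|b\|^2du$. By Lemmas~\ref{lem:1} and~\ref{lem:2}, the restarted laws satisfy $\KL(\mathbb P\|\mathbb Q)=\frac12\E\Gamma\le\kappa$. The event $F=\{\Gamma\le4\kappa\}$ therefore has $\mathbb P(F)\ge1/2$. Data processing gives
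\[
\mathbb P(F)\ln\frac1{\mathbb Q(F)}\le\kappa+\ln2,
\]
so $\mathbb Q(F)\ge e^{-2\kappa}/4$, uniformly in the starting point.

Now start at the origin, and let $\tau_n$ be the first time that $\int_0^u\|b\|^2$ reaches $5\kappa n$. The strong Markov property gives $\mathbb Q(\tau_n<\infty)\le(1-e^{-2\kappa}/4)^n$. Thus
\[
\KL(\mathbb Q\|\mathbb P)=\frac12\,\E_{\mathbb Q}\int_0^\infty\|b\|^2du\le\frac{5\kappa}2\sum_{n\ge0}\mathbb Q(\tau_n<\infty)\le10\kappa e^{2\kappa}.
\]
The divergence in the other direction is finite by Theorem~\ref{thm:main}. \hfill$\square$

\section{One-Shot Correction with Synthetic Data}
\label{Sec:5}

By (\ref{eq:linear}), the bias arises only at noise levels where the sampler is still deciding which client to imitate. For separated classes these are the high noise levels. The flaws of a synthetic dataset are largely hidden at the same levels. This suggests the following variant of \textsc{FedDDPM+}.

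Let $\cA_i$ be the distribution of the synthetic data generated for client $i$. It may be a finite dataset, and we assume only that it is bounded. Proportional sampling \cite{peng} gives $\cA=\sum_i\pi_i\cA_i$. Write $m_\cA$ for its denoiser, and let
\begin{equation}
\omega^2=W_2^2(P,\cA)\le\sum_i\pi_iW_2^2(P_i,\cA_i).
\end{equation}

\begin{algorithm}[ht]
\caption{One-shot correction at high noise levels.}
\label{alg:2}
\KwIn{The limit $\mF$ of Algorithm~\ref{alg:1}, synthetic data $\cA$, cutoff $u_*$}
The server trains to convergence on $\cA$, using only the levels $u\le u_*$\;
\KwOut{$m^+=m_\cA$ for $u\le u_*$, and $m^+=\mF$ for $u>u_*$}
\end{algorithm}

\begin{thm}
\label{thm:plus}
The distribution $Q^+$ generated by $m^+$ satisfies
\begin{equation}
\label{eq:plus}
\KL(P\|Q^+)\le\tfrac12u_*\omega^2+(K-1)\big(I(C;X)-I_{u_*}\big).
\end{equation}
Suppose in addition that each $P_i$ is a mixture of the same $J$ class distributions, and that the convex hulls of the class supports are at pairwise distance at least $\Delta\ge\omega>0$. Then $u_*=8\Delta^{-2}\ln(KJ\Delta^2/\omega^2)$ gives
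\begin{equation}
\label{eq:plus2}
\KL(P\|Q^+)\le\frac{\omega^2}{\Delta^2}\Big(1+4\ln\frac{KJ\Delta^2}{\omega^2}\Big).
\end{equation}
\end{thm}

\noindent\textbf{Proof:}
Under the corrected sampler, $Y_{u_*}$ has the law of $u_*X'+W_{u_*}$ with $X'\sim\cA$. Couple $X$ and $X'$ optimally. By convexity of KL, the divergence between the two laws of $Y_{u_*}$ is at most $u_*\omega^2/2$. By the chain rule and Girsanov's theorem, the rest of the path adds $\frac12\E\int_{u_*}^\infty\|b\|^2du$. Now (\ref{eq:linear}) and (\ref{eq:info}) give (\ref{eq:plus}).

Let $L$ be the class of $X$. Since $X$ depends on $C$ only through $L$,
\[
I(C;X)\le I(C;L)\le I_u+H(L\mid Y_u).
\]
Let $\nu_l$ be the probability of class $l$, and let $p^l$ be the density of $Y_u$ given that class. Every probability vector $w$ satisfies
\[
H(w)\le2\ln\sum_l\sqrt{w_l}\le\sum_{l\ne l'}\sqrt{w_lw_{l'}} .
\]
Applying this to the posterior of $L$ gives
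\[
H(L\mid Y_u)\le\sum_{l\ne l'}\sqrt{\nu_l\nu_{l'}}\int\sqrt{p^lp^{l'}}\,dy .
\]
For $l\neq l'$, choose a unit vector $e$ and a number $t$ such that $e\cdot x\ge t+\Delta/2$ on class $l$ and $e\cdot x\le t-\Delta/2$ on class $l'$. Put $\xi=\frac\Delta2(e\cdot y-ut)$. The Cauchy--Schwarz inequality and the Gaussian moment generating function give
\[
\int\sqrt{p^lp^{l'}}\le\Big(\int p^le^{-\xi}\int p^{l'}e^{\xi}\Big)^{1/2}\le e^{-u\Delta^2/8}.
\]
Hence $H(L\mid Y_u)\le Je^{-u\Delta^2/8}$. Substituting the chosen $u_*$ into (\ref{eq:plus}) proves (\ref{eq:plus2}). \hfill$\square$

\textbf{Remark 4:} The right side of (\ref{eq:plus2}) tends to zero with $\omega/\Delta$, although each ingredient can fail alone. Training only on synthetic data generates $\cA$, which may be at total variation distance one from $P$ for arbitrarily small $\omega$. For two clients of unequal size with one class each, Theorem~\ref{thm:two} shows that \textsc{FedAvg} alone has KL error of order $\ln K$ for every $\Delta$. This gives a mechanism for the comparison reported in \cite{peng}, and it does not require unbiased synthetic gradients.

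\section{Lower Bounds}
\label{Sec:6}

\subsection{Two Clients: A Universal Law}
Let $N=2$, $\pi_1=\alpha\in(0,1/2)$ and $z=\ln(p_1/p_2)$. Suppose that $\eta$ is a continuous function of $z$, and that $\eta\rho_{\max}\ge c_0$ for some $c_0>0$. Examples are the constant step $\eta=\alpha$ and the largest stable step $\eta=1/\rho_{\max}$. The weight $\pi_1g_1/G$ of client~1 is then a continuous function $a(z)$. Define
\begin{equation}
s(z)=\exp\int_0^z\big(1-2a(t)\big)\,dt,\qquad q_K=\frac{\int_{-\infty}^0s(z)\,dz}{\int_{-\infty}^\infty s(z)\,dz}.
\end{equation}
These quantities do not involve $P_1$, $P_2$ or $d$.

\begin{thm}
\label{thm:two}
Suppose that $P_1(\Omega)=1$ and $P_2(\Omega)=0$ for some set $\Omega$. Then $P(\Omega)=\alpha$, but
\begin{equation}
Q(\Omega)=q_K=\Theta\big(K^{-(1-2\alpha)}\big),
\end{equation}
with constants depending only on $\alpha$ and $c_0$. In particular, $\KL(P\|Q)\ge\alpha(1-2\alpha)\ln K-O(1)$.
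\end{thm}

\noindent\textbf{Proof:}
We first estimate $s$. Let $\gamma\le1$ be the ratio of the smaller of $g_1,g_2$ to the larger. With $c=\eta\rho_{\max}\in[c_0,1]$,
\[
\gamma=\frac{1-(1-ce^{-|z|})^K}{1-(1-c)^K},\qquad\text{so}\qquad 1-\exp(-c_0Ke^{-|z|})\le\gamma\le Ke^{-|z|}.
\]
For $z\le0$ we have $0\le a\le\alpha$. Hence $1\le\int_{-\infty}^0s\le1/(1-2\alpha)$.

For $z\ge0$ we have $a=\alpha/(\alpha+(1-\alpha)\gamma)$. Hence $0\le a-\alpha\le1-\gamma$ and $0\le1-a\le\gamma/\alpha$. It follows that
\[
\int_0^{\ln K}(a-\alpha)\,dz\le\frac1{c_0},\qquad\int_{\ln K}^\infty(1-a)\,dz\le\frac1\alpha .
\]
Thus $s(z)=\Theta(e^{(1-2\alpha)z})$ on $[0,\ln K]$, and $s(z)=\Theta(K^{1-2\alpha}e^{-(z-\ln K)})$ for $z\ge\ln K$. So $\int_0^\infty s=\Theta(K^{1-2\alpha})$, which gives the order of $q_K$.

Under $\mathbb Q$ the drift of $Y$ is $am_1+(1-a)m_2$. Therefore (\ref{eq:loglik}) gives
\begin{equation}
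dz=\big(a(z)-\tfrac12\big)\|m_1-m_2\|^2du+(m_1-m_2)\cdot dW_u,\qquad z_0=0 .
\end{equation}
Since $s'=(1-2a)s$, the process $\int_{-\infty}^{z_u}s$ is a bounded martingale.

Under $\mathbb P$, the path determines $X$ and hence $C$. By martingale convergence of the posterior, almost surely $z_u\to+\infty$ if $\lim Y_u/u\in\Omega$, and $z_u\to-\infty$ otherwise. The same holds under $\mathbb Q$ by Theorem~\ref{thm:support}. Taking expectations of the martingale gives $Q(\Omega)=q_K$. Finally, data processing gives $\KL(P\|Q)\ge\alpha\ln(1/q_K)-\ln2$. \hfill$\square$

\textbf{Remark 5:} Local steps suppress the minority client at a polynomial rate, although the server uses the correct weights $\pi_i$. Moving the two supports farther apart does not help.

\subsection{Many Clients: Theorem~\ref{thm:main} Is Sharp}
Let $h_0=\ln3-\frac23\ln2$ be the entropy of a Bernoulli$(1/3)$ variable.

\begin{thm}
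\label{thm:lower}
There is an absolute constant $c$ with the following property. For all $K,n\ge1$, there are $N=3^n$ equally weighted clients on $\mathbb R^n$ such that, with $\eta=1/\rho_{\max}$,
\begin{equation}
I(C;X)=nh_0\qquad\text{and}\qquad\KL(P\|Q)\ge n\Big(\frac{\ln K}9-c\Big).
\end{equation}
In particular, $\KL(P\|Q)\ge\frac16\ln K\cdot I(C;X)$ for all $K$ above an absolute constant.
\end{thm}

The construction makes the sampler face $n$ copies of the two-client problem, one after another. The following lemma, proved in the Appendix, shows that each copy is settled on its own time scale.

\begin{lem}
\label{lem:3}
Let $\ell\ge1$ and $d\zeta_v=\mu_v\,dv+dW_v$ with $\zeta_0=0$. Suppose that $\mu$ is adapted, that $|\mu_v|\le1/2$, and that $\mu_v\,\mathrm{sign}(\zeta_v)\ge1/4$ whenever $|\zeta_v|\ge\ell$. For all $\ell'\ge\ell$ and $\epsilon'>0$, there is $T=T(\ell',\epsilon')$ such that, with probability at least $1-\epsilon'$, we have $|\zeta_v|\ge\ell'$ for all $v\ge T$.
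\end{lem}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
Let $R_j=\epsilon^j$ for a small $\epsilon>0$. Client $i\in\{1,2,3\}^n$ holds a point mass at $(R_j\sigma_j)_{j\le n}$, where $\sigma_j=\mathbf 1\{i_j=1\}$. Under $P$, the pattern $\sigma$ has the product Bernoulli$(1/3)$ law, which we denote by $\nu$. So $I(C;X)=nh_0$.

Let $z_j=R_jY_{u,j}-R_j^2u/2$ and $g(x)=1-(1-x)^K$. A client with pattern $\sigma$ has
\[
\rho_i/\rho_{\max}=x_\sigma:=\exp\sum_j\big(\sigma_jz_j-\max(z_j,0)\big).
\]
Coordinate $j$ of $\mF$ is therefore $R_ja_j(z)$, where
\[
a_j(z)=\frac{\sum_\sigma\nu_\sigma g(x_\sigma)\,\sigma_j}{\sum_\sigma\nu_\sigma g(x_\sigma)} .
\]
The denominator is at least $3^{-n}$, so $a_j$ is Lipschitz. In the time $v=R_j^2u$, the process $\zeta_j(v)=z_j(v/R_j^2)$ satisfies
\[
d\zeta_j=\big(a_j(z)-\tfrac12\big)\,dv+dW^j_v ,
\]
where $W^1,\dots,W^n$ are independent standard Brownian motions.

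Since $x\le g(x)\le Kx$, the odds $a_j/(1-a_j)$ lie within a factor $K$ of $e^{z_j}/2$. Lemma~\ref{lem:3} thus applies with $\ell=\ln(6K)$, uniformly in $\epsilon$. In particular, $z_j\to\pm\infty$ almost surely. The generated pattern has $\sigma_j=1$ exactly when $z_j\to+\infty$.

Fix $j$ and $v>0$, put $u=v/R_j^2$, and let $\epsilon\to0$. For $k<j$, the time of $\zeta_k$ is $v\epsilon^{2(k-j)}\to\infty$, so $|z_k|\to\infty$ in probability. For $k>j$, that time tends to zero, so $z_k\to0$ in probability. In $a_j(z)$, the patterns that disagree with the sign of some $z_k$ with $k<j$ therefore drop out, and the coordinates $k>j$ sum out. Hence
\[
a_j(z)-a(z_j)\to0\quad\text{in probability},
\]
where $a$ is the two-client weight for $\alpha=1/3$ and $\eta=1/\rho_{\max}$.

Let $\tilde\zeta_j$ solve $d\tilde\zeta_j=(a(\tilde\zeta_j)-\frac12)\,dv+dW^j_v$ from zero. The function $a$ is Lipschitz. Gr\"onwall's inequality and bounded convergence give $\zeta_j(T)-\tilde\zeta_j(T)\to0$ in probability for each fixed $T$. Lemma~\ref{lem:3} applies to both processes, so their final signs agree with probability tending to one.

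The $\tilde\zeta_j$ are independent. Each is the process $z$ of Theorem~\ref{thm:two} for point masses at $1$ and $0$, so it tends to $+\infty$ with probability $q_K=\Theta(K^{-1/3})$. The law of the generated pattern thus converges to the product Bernoulli$(q_K)$ law, and
\[
\lim_{\epsilon\to0}\KL(P\|Q)\ge n\Big(\frac13\ln\frac1{q_K}-h_0\Big)\ge n\Big(\frac{\ln K}9-O(1)\Big).
\]
Take $\epsilon$ small. The last claim follows from $9h_0<6$. \hfill$\square$

\subsection{Denoisers with Shared Parameters}
Finally, consider a linear model $m_w=m^{(0)}+\Phi w$. Here $\Phi(y,u)$ is a bounded matrix of features, $w$ is a finite parameter vector, and $U<\infty$. Client $i$ minimizes
\[
f_i(w)=\frac12\int_0^U\E\big[\|m_w-m_i\|^2\mid C=i\big]\,du ,
\]
whose Hessian we denote by $H_i$. In this subsection, ordinary \textsc{FedAvg} acts on $w$ with a scalar step $\eta>0$. We assume that $\eta H_i\preceq\mathrm{Id}$ and $\sum_i\pi_iH_i\succ0$.

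\begin{thm}
\label{thm:linear}
The iterates converge to a point $\bar w$ with
\begin{equation}
\cE_U(m_{\bar w})\le K\min_w\cE_U(m_w)+(K-1)\,I_U .
\end{equation}
There is an absolute constant $c>0$ such that, for all large $K$, some one-parameter model with two clients has $\min_w\cE_U(m_w)=0$ and $\cE_U(m_{\bar w})\ge cK$.
\end{thm}

\noindent\textbf{Proof:}
Write $f_i(w)=\frac12\|w-w_i\|_{H_i}^2+f_i^*$ with $f_i^*\ge0$. By (\ref{eq:info}), $\sum_i\pi_if_i(w)=\cE_U(m_w)+I_U$. Put $\tilde H_i=(\mathrm{Id}-(\mathrm{Id}-\eta H_i)^K)/\eta$, so that $H_i\preceq\tilde H_i\preceq KH_i$. As in \cite{charles}, one round is a gradient step of size $\eta$ on $\frac12\sum_i\pi_i\|w-w_i\|^2_{\tilde H_i}$, and the iterates converge to its minimizer $\bar w$. For every $w$,
\[
\sum_i\pi_i\|\bar w-w_i\|_{H_i}^2\le\sum_i\pi_i\|w-w_i\|_{\tilde H_i}^2\le K\sum_i\pi_i\|w-w_i\|_{H_i}^2 .
\]
Hence $\sum_i\pi_if_i(\bar w)\le K\sum_i\pi_if_i(w)$, which is the upper bound.

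For the example, let $P_1$ and $P_2$ be point masses at $e_1$ and $-e_1$ in $\mathbb R^2$, with equal weights. Take $m^{(0)}=m$ and
\[
\Phi=\mathbf 1\{u\le1\}(m_2-m)+\chi\,\mathbf 1\{U-1<u\le U,\ y_1>0\}\,e_2 .
\]
The first term contributes an absolute constant $t_i\in(0,4]$ to $H_i$. Choose $\chi$ so that the second term contributes $K$ to $H_1$. Choose $U\ge2$ so large that it contributes at most $1$ to $H_2$.

We have $f_2'(0)=-t_2$. Since $w=0$ minimizes $f_1+f_2$, also $f_1'(0)=t_2$. Thus $w_2=t_2/H_2\ge t_2/5$ and $w_1=-t_2/H_1\ge-4/K$. For $K\ge5$, take $\eta=1/H_1$. Then
\[
\bar w=\frac{w_1+\gamma w_2}{1+\gamma},\qquad\gamma=1-(1-H_2/H_1)^K\ge1-e^{-t_2/2}.
\]
So $\bar w$ exceeds a positive absolute constant for large $K$. Finally, $\cE_U(m_{\bar w})=\frac14(H_1+H_2)\bar w^2\ge K\bar w^2/4$. \hfill$\square$

\textbf{Remark 6:} In this example, the updates of client 2 change the denoiser in a region that only client 1 visits. Such interference between inputs is absent from Algorithm~\ref{alg:1}, and it accounts for the gap between $K$ and $\log K$.

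\section{Conclusion}
\label{Sec:7}

For fully expressive diffusion models, the worst-case cost of non-IID data under \textsc{FedAvg} is of order $\log K$ times the information that a sample carries about its owner. This cost is a reweighting of the true data, and for two clients with disjoint supports the shares follow a universal law. When the classes are separated, one correction with coarse synthetic data removes it.

Our analysis assumes exact gradients, full participation and a continuous-time sampler. It does not establish the logarithmic bound for a practical U-Net, and Theorem~\ref{thm:linear} shows that a logarithmic bound on the loss needs some control of interference between inputs. Identifying the architectures that provide this control is the main open problem.

\appendices
\section{Proofs of Lemmas \ref{lem:1}, \ref{lem:2} and \ref{lem:3}}

\subsection{Proof of Lemma~\ref{lem:1}}
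\begin{proof}
Let $h(\theta)=\ln\big(\frac\theta{1+\theta}+\frac1M\big)$, and define the potential
\[
V_\theta(\rho)=h(\theta)-\ln\Big(\theta Z_\theta+\frac1M\Big),\qquad V(\rho)=\int_0^\infty V_\theta(\rho)\,\frac{d\theta}\theta .
\]
Since $x\mapsto x/(x+\theta)$ is concave and $\sum_i\pi_i\rho_i=1$, we have $Z_\theta\le1/(1+\theta)$. Hence $V_\theta\ge0$, with equality when all $\rho_i=1$.

For an upper bound, write
\[
\theta Z_\theta+\frac1M=\sum_i\pi_i\rho_i\Big(\frac\theta{\rho_i+\theta}+\frac1M\Big).
\]
Jensen's inequality with weights $\pi_i\rho_i$ gives $V_\theta\le\sum_i\pi_i\rho_i\big(h(\theta)-h(\theta/\rho_i)\big)$. The function $h$ is increasing, and $h(\infty)-h(0)=\ln(1+M)$. Frullani's integral therefore gives
\[
\int_0^\infty\big(h(\theta)-h(\theta/\rho_i)\big)\frac{d\theta}\theta=\ln(1+M)\ln\rho_i .
\]
Using also $\rho_i\le1/\pi_i$, we obtain
\begin{equation}
\label{eq:Vbound}
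0\le V(\rho)\le\ln(1+M)\sum_i\pi_i\rho_i\ln\rho_i\le\ln(1+M)\ln(1/\pi_{\min}).
\end{equation}

Now fix $\theta$. The function $\psi(x)=x/(x+\theta)$ satisfies $x\psi'=\psi(1-\psi)$ and $\frac12x^2\psi''=-\psi^2(1-\psi)$. By (\ref{eq:filter}) and It\^o's formula,
\[
dZ_\theta=\beta_\theta\cdot dB_u-\sum_i\pi_i(\psi_i^\theta)^2(1-\psi_i^\theta)\|\delta_i\|^2du,
\qquad
dV_\theta=-\frac{\beta_\theta}{\tilde Z_\theta}\cdot dB_u+D_\theta\,du .
\]
The stochastic integral is a martingale, because $\beta_\theta$ is bounded and $\tilde Z_\theta\ge1/(M\theta)$. Take expectations and integrate against $d\theta/\theta$. For $u_0<U<\infty$, Tonelli's theorem gives
\[
\E\Big[\int_{u_0}^UD\,du\;\Big|\;Y_{u_0}=y\Big]=\E\big[V(\rho(Y_U,U))\mid Y_{u_0}=y\big]-V(\rho(y,u_0)).
\]
For $u_0=0$ the last term vanishes, and (\ref{eq:Vbound}) with (\ref{eq:info}) gives the first claim. For general $u_0$, (\ref{eq:Vbound}) gives the second. The case $U=\infty$ follows by monotone convergence.
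\end{proof}

\subsection{Proof of Lemma~\ref{lem:2}}
\begin{proof}
Write $\psi_i=\psi_i^{\theta_*}=v_i/(1+v_i)$, $Z=Z_{\theta_*}$ and $G=\sum_i\pi_ig_i\ge Z$. Define
\[
A_1=\frac1Z\sum_i\pi_i\psi_i^2\|\delta_i\|^2,\qquad A_2=\frac1{Z^2}\int_{\theta_*}^\infty\|\beta_\theta\|^2\,\frac{d\theta}\theta .
\]

We first bound $D$ from below. Since $\rho_{\max}\le K\theta_*$,
\[
Z\ge\frac{\sum_i\pi_i\rho_i}{\rho_{\max}+\theta_*}\ge\frac1{(K+1)\theta_*}=\frac4{M\theta_*}.
\]
Hence $\tilde Z_\theta\le\frac54Z$ for all $\theta\ge\theta_*$. We also have
\begin{equation}
\label{eq:dpsi}
\theta\,\partial_\theta\psi_i^\theta=-\psi_i^\theta(1-\psi_i^\theta),
\end{equation}
so $\int_{\theta_*}^\infty(\psi_i^\theta)^2(1-\psi_i^\theta)\,d\theta/\theta=\psi_i^2/2$. Keeping only $\theta\ge\theta_*$ in (\ref{eq:D}) gives
\begin{equation}
\label{eq:Dlower}
D\ge\frac25A_1+\frac8{25}A_2 .
\end{equation}

Next we split the weights as $g_i=c_i+e_i$, where
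\[
c_i=2\big(\psi_i^{\theta_*}-\psi_i^{2\theta_*}\big)=\frac{2v_i}{(1+v_i)(2+v_i)}\le\psi_i\le g_i .
\]
By (\ref{eq:dpsi}), $\sum_i\pi_ic_i\delta_i=2\int_{\theta_*}^{2\theta_*}\beta_\theta\,d\theta/\theta$. The Cauchy--Schwarz inequality and $G\ge Z$ give
\begin{equation}
\label{eq:cpart}
\frac1G\Big\|\sum_i\pi_ic_i\delta_i\Big\|\le2\sqrt{A_2\ln2}.
\end{equation}

For the remainder, we claim that $e_i^2\le\frac94g_i\psi_i^2$. The function $g\mapsto(g-c_i)^2/g$ is increasing for $g\ge c_i$, so it suffices to check $g_i=\min(1,v_i)$.
\begin{itemize}
\item If $v_i\le1$, then $e_i=\psi_iv_i\frac{3+v_i}{2+v_i}\le\frac32\psi_iv_i$. Hence $e_i^2/g_i\le\frac94\psi_i^2v_i\le\frac94\psi_i^2$.
\item If $v_i\ge1$, then $e_i=\psi_i\frac{v_i^2+v_i+2}{v_i(v_i+2)}\le\frac43\psi_i$, and $g_i=1$.
\end{itemize}
This proves the claim. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:epart}
\frac1G\Big\|\sum_i\pi_ie_i\delta_i\Big\|\le\frac3{2G}\sqrt{G\cdot ZA_1}\le\frac32\sqrt{A_1}.
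\end{equation}
Add (\ref{eq:cpart}) and (\ref{eq:epart}), apply the Cauchy--Schwarz inequality once more, and use (\ref{eq:Dlower}):
\[
\frac1{G^2}\Big\|\sum_i\pi_ig_i\delta_i\Big\|^2\le\Big(\frac94\cdot\frac52+4\ln2\cdot\frac{25}8\Big)\Big(\frac25A_1+\frac8{25}A_2\Big)\le15D .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:3}}
\begin{proof}
Let $\ell''=\ell'+2\ln(2/\epsilon')$. From any point of $[-\ell'',\ell'']$, the process leaves this interval within unit time with conditional probability at least $\Pr(W_1>2\ell''+1/2)>0$. So there is $T=T(\ell',\epsilon')$ such that $|\zeta|$ reaches $\ell''$ by time $T$ with probability at least $1-\epsilon'/2$.

While $|\zeta|\ge\ell$, the process $e^{-|\zeta|/2}$ has drift $e^{-|\zeta|/2}\big(\frac18-\frac12\mu\,\mathrm{sign}(\zeta)\big)\le0$. By optional stopping, the probability that $|\zeta|$ ever returns from $\ell''$ to $\ell'$ is at most $e^{-(\ell''-\ell')/2}=\epsilon'/2$.
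\end{proof}

\end{document}
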